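# Optimal value functions under simultaneous perturbation: A characterization up to polynomial size

Claude

*Autonomous unpublished manuscript*

**Abstract**

When the right-hand side and the linear objective term of a Convex Quadratic Optimization problem vary with the same parameters, the optimal value is a continuous piecewise quadratic function that can be evaluated in polynomial time. We prove the converse, with only a polynomial loss in size. Let $f$ be continuous and piecewise quadratic on a polyhedron, with polyhedral pieces defined by rational inequalities of bounded length. From this bound, a linear description of the domain, and a Boolean circuit that evaluates $f$ at rational points of polynomial length, we construct in polynomial time a simultaneously perturbed problem whose optimal value is $f$ at every real point of the domain. The number of pieces may be exponential. The problem is linear if the domain contains no line. Otherwise a Hessian of rank one suffices, and it cannot always be omitted. In particular, every such parametric quadratic problem with rational data and a line-free domain has the same optimal value function as a linear problem of polynomial size. For pieces of any fixed degree on a bounded domain we obtain second-order cone problems.

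*Key words:* Programming, parametric: simultaneous perturbation, optimal value function. Programming, quadratic: reduction to linear optimization. Extended formulations.

## 1. Introduction

This paper determines which functions arise as optimal value functions of small Convex Quadratic Optimization (CQO) problems when the objective and the right-hand side (RHS) are perturbed together. Markowitz (1956) found that the efficient frontier of a portfolio problem consists of quadratic arcs. Berkelaar, Roos and Terlaky (1997) described such arcs by optimal partitions when only one of the two vectors varies. Simultaneous perturbation was treated by Greenberg (2000) for Linear Optimization (LO) and by Yildirim (2004) for conic problems. For CQO, Ghaffari Hadigheh, Romanko and Terlaky (2007) proved that the optimal value function is continuous and piecewise quadratic, and they computed it one invariancy interval at a time.

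These results give necessary conditions. If size is ignored, it is easy to produce quadratic pieces even with a linear objective. For instance,
$$\min\{(1+\lambda)x-\lambda y:\ x\ge\lambda,\ x\ge 0,\ 0\le y\le 1\}=\max\{\lambda,0\}^2\qquad(\lambda\ge-1).$$
Constructions of this kind spend variables on every piece. However, a small problem can have exponentially many pieces (Murty 1980; Gärtner, Jaggi and Maria 2012). The real question is therefore what further structure a small problem imposes on its optimal value function.

When only one vector is perturbed, there are restrictions beyond convexity or concavity. The weight of a maximum matching is computable in polynomial time, but Rothvoss (2017) showed that every linear formulation of the matching polytope has exponential size. Avis et al. (2019) obtained small LO problems for polynomial-time computations on binary inputs. For real inputs, Hertrich and Loho (2024) proposed using the difference of two LO problems; see also Black et al. (2026).

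The work closest to ours is the preprint *Virtual extended formulations from efficient optimization* (2026). It shows that a difference of two LO problems of polynomial size gives the support function of any polytope that has short rational vertices and admits polynomial-time optimization. Dualizing one of the two problems yields a simultaneously perturbed LO problem. We claim no novelty for that piecewise linear case.

Our main result, Theorem 3, covers the whole class of functions that simultaneous perturbation can produce. Consider a continuous piecewise quadratic function whose domain has a short linear description and whose pieces are polyhedra defined by short inequalities. Such a function comes from a small CQO problem if and only if it can be evaluated by a small Boolean circuit. Moreover, one squared linear form in the objective is enough, and none is needed if the domain contains no line. On such domains, parametric CQO and parametric LO with rational data thus have the same optimal value functions, up to a polynomial change in size.

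Quadratic pieces cause a difficulty that is absent in the linear case. Piecewise linear formulas can be combined by maxima and minima, but the maximum of two quadratics usually breaks along a curved surface, which an optimal value function cannot do. The gradient is piecewise linear, but it may be discontinuous. We instead use auxiliary LO problems to write the homogenized parameter as a combination of short integer vectors, each lying in every piece that contains the parameter. Polarization then expresses the function as a short sum of products of piecewise linear functions. A single primal-dual problem evaluates this sum.

Several ingredients have earlier sources. Billera (1989) showed that continuous piecewise polynomials on a triangulation are generated by piecewise linear functions. Hempel, Goulart and Lygeros (2015) realized explicitly given piecewise linear maps through parametric problems. Our decomposition is a continuous implementation of that of Frank and Tardos (1987). Circuits with LO problems as gates appear in Oliveira and Pudlák (2017), and geometrically decreasing weights for simulating a piecewise linear circuit appear in Mehta (2014).

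Section 2 fixes the terminology. The characterization is stated in Section 3, and the construction is given in Section 4. Section 5 draws the consequences for LO, and Section 6 contains examples. Second-Order Cone Optimization (SOCO) is treated in Section 7.

## 2. Preliminaries

For $\lambda\in\mathbb R^k$ consider
$$(QP_\lambda)\qquad \min\{(c+\triangle c\,\lambda)^Tx+\tfrac12x^TQx:\ Ax=b+\triangle b\,\lambda,\ x\ge0\},$$
where $Q$ is symmetric positive semidefinite and the matrices $\triangle b$ and $\triangle c$ have $k$ columns. We write $(LP_\lambda)$ when $Q=0$. The *domain* $\Lambda$ is the set of parameters for which an optimal solution exists, and $\phi:\Lambda\to\mathbb R$ is the optimal value function. The data are rational, and *size* means binary encoding length. The parameter $\lambda$ is real. We freely use inequalities and free variables, since conversion to standard form preserves the rank of $Q$.

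Put $d=k+1$, number the coordinates of $\mathbb R^d$ from $0$ to $k$, and associate with $\lambda$ the vector $w=(1,\lambda)$. A *description* of a polyhedron $\Lambda\subseteq\mathbb R^k$ is a pair of rational matrices $(U,V)$ with
$$\Lambda=\{\lambda:\ Uu\ge Vw\ \text{ for some } u\}.\tag{1}$$
For an integer $H\ge1$ let $\mathcal A_H=\{a\in\mathbb Z^d:\|a\|_1\le H\}$.

**Definition 1** *A function $f$ on a nonempty polyhedron $\Lambda$ is* piecewise quadratic of height $H$ *if $\Lambda$ is a finite union of nonempty polyhedra $\Lambda_i$, each defined by inequalities $a^Tw\ge0$ with $a\in\mathcal A_H$, and $f$ agrees on each $\Lambda_i$ with a rational polynomial of degree at most two.*

The pieces are closed, so $f$ is continuous. They need not meet face to face.

An *evaluation circuit of precision $\ell$* for $f$ is a Boolean circuit that takes $v\in\mathbb Z^d$ with $\|v\|_\infty<2^\ell$. Whenever $v_0>0$ and $\lambda=(v_1,\dots,v_k)/v_0\in\Lambda$, it returns a numerator and a positive denominator of $f(\lambda)$. Nothing is required for other inputs.

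We use the following known facts.

**(F1)** LO and CQO problems with rational data can be solved exactly in polynomial time (Kozlov, Tarasov and Khachiyan 1979).

**(F2)** A polyhedron in $\mathbb R^n$ defined by inequalities of size at most $\nu$ each is generated by points and rays of size polynomial in $n$ and $\nu$ each, and conversely (Schrijver 1986, Theorem 10.2).

**(F3)** Given $\rho\in\mathbb Q^d$ and a rational $\varepsilon\in(0,1)$, one can find in polynomial time $p\in\mathbb Z^d$ and an integer $q$ with $1\le q\le2^{d^2}\varepsilon^{-d}$ and $\|q\rho-p\|_\infty\le\varepsilon$ (Lenstra, Lenstra and Lovász 1982).

We also use the standard conversion of a polynomial-time algorithm, for a given input length, into a Boolean circuit.

## 3. The Optimal Value Function and Its Characterization

The first theorem is the known structure theorem, with several parameters and with size estimates. Its proof is in the Appendix.

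**Theorem 2** *Let $(QP_\lambda)$ have size $S$ and a nonempty domain $\Lambda$. In time polynomial in $S$ one can compute a description of $\Lambda$ and an integer $H$ such that $\phi$ is piecewise quadratic of height $H$. An evaluation circuit of precision $\ell$ for $\phi$ can be computed in time polynomial in $S$ and $\ell$.*

The main result is its converse.

**Theorem 3** *There are a polynomial $\ell(\cdot)$ and a deterministic polynomial-time algorithm with the following property. The input consists of*

*(a) a description of a nonempty polyhedron $\Lambda\subseteq\mathbb R^k$ and an integer $H$, of total size $S$;*

*(b) an evaluation circuit of precision $\ell(S)$ for a function $f:\Lambda\to\mathbb R$ that is piecewise quadratic of height $H$.*

*The output is a problem $(QP_\lambda)$ with domain $\Lambda$ and $\operatorname{rank}Q\le1$ such that $\phi(\lambda)=f(\lambda)$ for all real $\lambda\in\Lambda$. If $\Lambda$ contains no line, then $Q=0$.*

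The algorithm is not given the pieces of $f$, and its running time does not depend on their number.

We begin by making $f$ homogeneous. Let $\mathcal K_i$ be the closed cone generated by $\{1\}\times\Lambda_i$. It is defined by $w_0\ge0$ and the inequalities of $\Lambda_i$. The union $\mathcal K=\bigcup_i\mathcal K_i$ is the closed convex cone generated by $\{1\}\times\Lambda$. Let $f_i$ be a rational quadratic form with $f_i(1,\lambda)=f(\lambda)$ on $\Lambda_i$. For $w\in\mathbb R^d$ define the convex cone
$$C(w)=\{v:\ a^Tv\ge0\ \text{ for all } a\in\mathcal A_H \text{ with } a^Tw\ge0\}.$$
If $w\in\mathcal K_i$, then $C(w)\subseteq\mathcal K_i$.

**Lemma 4** *(i) There is a function $\hat f$ on $\mathcal K$ that equals $f_i$ on each $\mathcal K_i$.*

*(ii) Put $F(v,v')=\frac12\big(\hat f(v+v')-\hat f(v)-\hat f(v')\big)$. If $w\in\mathcal K$ and $w=\sum_\alpha t_\alpha v^\alpha$ with all $v^\alpha\in C(w)$, then*
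$$\hat f(w)=\sum_{\alpha,\alpha'}t_\alpha t_{\alpha'}F(v^\alpha,v^{\alpha'}).\tag{2}$$

*(iii) Let $v^*\in\mathcal K$ be an integer vector with $v^*_0>0$, and let $t=H\|v^*\|_\infty+1$. Every integer vector $v\in\mathcal K$ satisfies*
$$2\hat f(v)=\hat f(v^*+(t+2)v)-2\hat f(v^*+(t+1)v)+\hat f(v^*+tv).\tag{3}$$

**Proof:** (i) Let $v\in\mathcal K_i\cap\mathcal K_j$. If $v_0>0$, both forms take the value
$$\hat f(v)=v_0^2\,f\big((v_1,\dots,v_k)/v_0\big).\tag{4}$$
If $v=(0,r)$, choose $\lambda\in\Lambda_i$ and $\lambda'\in\Lambda_j$. As $t\to\infty$, we have $f(\lambda+tr)/t^2\to f_i(v)$ and $f(\lambda'+tr)/t^2\to f_j(v)$. The segment between $\lambda+tr$ and $\lambda'+tr$ lies in $\Lambda$ and has constant length. On it, each of the finitely many polynomials has a gradient of norm $O(t)$. Hence the two values of $f$ differ by $O(t)$, and the limits agree.

(ii) Choose $i$ with $w\in\mathcal K_i$. On $C(w)\times C(w)$ the function $F$ is the symmetric bilinear form of $f_i$, which gives (2).

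(iii) For $a\in\mathcal A_H$ the number $a^Tv$ is an integer and $|a^Tv^*|<t$. So the sign of $a^T(v^*+t'v)$ is the same for all $t'\ge t$. This half-line therefore lies in one cone $\mathcal K_i$, and so does its direction $v$. Formula (3) is the second difference of $f_i$. ∎

By (3) and (4), the evaluation circuit gives $F$ at any pair of sufficiently short integer vectors of $\mathcal K$, including those with $v_0=0$.

## 4. Construction of the Perturbed Problem

### 4.1. *Chains of Auxiliary LO Problems*

A *gate* is a function
$$g(u)=\min_\eta\{\tilde c^T\eta:\ \tilde G\eta\ge\tilde Eu\}\tag{5}$$
with rational data that is finite for every $u$. By duality, $g(u)$ is the maximum of $y^T\tilde Eu$ over the vertices of $Y=\{y\ge0:\tilde G^Ty=\tilde c\}$. Hence $g(0)=0$ and $|g(u)-g(u')|\le L\|u-u'\|_1$. By (F2), such an integer $L$ can be computed in polynomial time.

A *chain* with input $w\in\mathbb R^d$ is a list of gates that defines
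$$z_1=\|w\|_\infty,\qquad z_i=g_i(w,z_1,\dots,z_{i-1})\quad(i=2,\dots,T).$$
We write $z(w)=(z_1,\dots,z_T)$. Linear forms and maxima of linear forms are gates, so chains can also compute minima and absolute values. The next lemma allows problems that are infeasible for some arguments.

**Lemma 5** *Suppose that problem (5) is never unbounded. In polynomial time one can construct a gate that equals its optimal value whenever it is feasible.*

**Proof:** The problem is feasible and bounded at $u=0$, so $Y\ne\emptyset$. Let $\kappa$ bound the entries of the vertices of $Y$, and let $e$ be the all-one vector. Consider
$$\min\{\tilde c^T\eta+\kappa e^T\eta':\ \tilde G\eta+\eta'\ge\tilde Eu,\ \eta'\ge0\}.$$
Its dual feasible set $\{y\in Y:y\le\kappa e\}$ is bounded, lies in $Y$, and contains every vertex of $Y$. Its value is thus always finite, and equals that of (5) when (5) is feasible. ∎

A whole chain can be replaced by one LO problem with a sharp minimum.

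**Lemma 6** *From a chain one can compute in polynomial time matrices $G,E$, a vector $\omega$ and a number $K$ with the following properties. The points $\xi$ of $\mathcal P(w)=\{\xi:G\xi\ge Ew\}$ have a distinguished subvector $\zeta\in\mathbb R^T$. For every $w$ there is a point $\xi^*\in\mathcal P(w)$ with $\zeta^*=z(w)$ such that*
$$\omega^T(\xi-\xi^*)\ge\|\zeta-z(w)\|_1\quad\text{for all }\xi\in\mathcal P(w),\tag{6}$$
$$\omega^T\xi^*\ge\|w\|_\infty,\qquad\|z(w)\|_1\le K\|w\|_\infty.\tag{7}$$

**Proof:** Let $\xi$ consist of $\zeta$ and one vector $\eta^i$ for each gate, subject to
$$\tilde G_i\eta^i\ge\tilde E_i(w,\zeta_1,\dots,\zeta_{i-1}),\qquad\zeta_i\ge\tilde c_i^T\eta^i.$$
A vector $\zeta$ extends to a feasible $\xi$ exactly when $\zeta_i\ge g_i(w,\zeta_1,\dots,\zeta_{i-1})$ for all $i$. In particular, $z(w)$ extends to some $\xi^*$.

Let $L$ be a common Lipschitz constant of the gates. For a feasible $\xi$ put $\epsilon_i=\zeta_i-z_i$. Then $\epsilon_i\ge-L\sum_{l<i}|\epsilon_l|$, and therefore
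$$\epsilon_i\ge|\epsilon_i|-2L\sum_{l<i}|\epsilon_l|.$$
Give $\zeta_i$ the weight $\omega_i=(2L+1)^{T-i}$, and give all other coordinates the weight zero. Since $\omega_l-2L\sum_{i>l}\omega_i=1$, the weighted sum of these inequalities is (6).

From $|z_i|\le L(\|w\|_1+\sum_{l<i}|z_l|)$ we get the second inequality of (7) with $K=d(1+L)^T$. Finally, increase $\omega_1$ by $K\|\omega\|_\infty+1$. This preserves (6), because $\zeta_1\ge z_1$ on $\mathcal P(w)$. As $z_1=\|w\|_\infty$, it also yields the first inequality of (7). ∎

Simultaneous perturbation enters in the next theorem. We couple the problem of Lemma 6 with its dual, so that the optimal value becomes a prescribed quadratic form in $z(w)$.

**Theorem 7** *Let $R$ be a symmetric rational $T\times T$ matrix, extended by zeros to the dimension of $\xi$. Put $\Gamma=K(1+\max_{i,j}|R_{ij}|)$ and consider*
$$\min_{\xi,y}\{\tau\,\omega^T\xi-(Ew)^Ty:\ \ G\xi\ge Ew,\ \ G^Ty+R\xi=\tau\omega,\ \ y\ge0\}.\tag{8}$$
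*The minimum is attained and equals $z(w)^TRz(w)$ in each of the following cases:*

*(i) $\tau=\Gamma\gamma^Tw$, where $\gamma$ is a vector with $\gamma^Tw\ge\|w\|_\infty$;*

*(ii) $\tau=\Gamma\omega^T\xi$.*

In both cases the constraint matrix is independent of $w$, while the RHS and the linear objective term are linear in $w$. Problem (8) is linear in case (i). In case (ii) its only nonlinear term is $\Gamma(\omega^T\xi)^2$.

**Proof:** Write $z=z(w)$. At every feasible point we have $\tau\ge\Gamma\|w\|_\infty\ge\|Rz\|_\infty$. In case (ii) the first inequality follows from (6) and (7).

If $(\xi,y)$ is feasible, then
$$(Ew)^Ty\le(G\xi^*)^Ty=\tau\omega^T\xi^*-z^TR\zeta.$$
By (6), the objective value is at least
$$\tau\omega^T(\xi-\xi^*)+z^TR\zeta\ \ge\ z^TRz+(\tau-\|Rz\|_\infty)\|\zeta-z\|_1\ \ge\ z^TRz.$$

Let $\tau^*$ be the value of $\tau$ at $\xi^*$. Again $\tau^*\ge\|Rz\|_\infty$, so (6) shows that $\xi^*$ minimizes $(\tau^*\omega-R\xi^*)^T\xi$ over $\mathcal P(w)$. LO duality gives $y^*\ge0$ with
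$$G^Ty^*=\tau^*\omega-R\xi^*,\qquad(Ew)^Ty^*=\tau^*\omega^T\xi^*-z^TRz.$$
The pair $(\xi^*,y^*)$ is feasible in (8) and has the value $z^TRz$. ∎

### 4.2. *Decomposition of the Parameter Vector*

It remains to write $\hat f(w)$ as a quadratic form in the values of a short chain. For this, chains must handle discrete data.

A bit $\beta\in\{0,1\}$ *at level* $\sigma\ge0$ is the number $\chi=\beta\sigma$, which we call a *signal*. An integer at level $\sigma$ is the list of signals of its bits in two's complement notation. Thus the integer is a fixed linear combination of its bits. At level $0$ all signals vanish, and we read them as the integer $0$. Given $\sigma$, a chain of polynomial size can perform the following operations.

**(S1)** *Evaluate a Boolean circuit at level $\sigma$.* Use $\sigma-\chi$ for negation and $\min\{\chi,\chi'\}$ for conjunction. If the inputs are arbitrary numbers in $[0,\sigma]$, the outputs still lie in $[0,\sigma]$.

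**(S2)** *Lower the level to $\sigma'\in[0,\sigma]$.* Replace $\chi$ by $\min\{\chi,\sigma'\}$. For $\sigma'=0$ this gives $0$ for every $\chi\ge0$.

**(S3)** *Multiply a number $r$ with $|r|\le\sigma$ by an integer at level $\sigma$.* For each bit we have $\beta r=\max\{-\chi,\min\{r,\chi\}\}$.

**(S4)** *Divide a number $r\in[0,\sigma]$ by an integer $q=\sum_i2^i\beta_i\ge1$ at level $\sigma$.* We have
$$r/q=\min\Big\{\eta:\ \eta\ge0,\ \ \eta_i\le\eta,\ \ \eta_i\le\chi_i,\ \ \sum_i2^i\eta_i\ge r\Big\}.$$
Indeed, the constraints imply $\eta_i\le\beta_i\eta$, and the choice $\eta=r/q$, $\eta_i=\beta_i\eta$ is feasible. Lemma 5 turns this problem into a gate.

A chain is continuous, so it cannot extract the binary digits of every input correctly. We shall shift the input in several ways and show that one of the shifts works.

Fix an integer $J\ge1$. Call $\theta>0$ *good for $w$* if no ratio $|a^Tw|/|\bar a^Tw|$ with $a,\bar a\in\mathcal A_J$ and $\bar a^Tw\ne0$ lies in $[\theta/2,2\theta]$.

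**Lemma 8** *Let $W=dJ^d$. For every $w\in\mathbb R^d$, at least one of the numbers $\theta_\nu=(5W^2)^{-\nu}$, $\nu=0,\dots,d^2$, is good.*

**Proof:** We claim that the nonzero values $|a^Tw|$, $a\in\mathcal A_J$, are covered by $d$ intervals of the form $[x,Wx]$. Otherwise, a greedy choice starting from the largest value gives positive values $x_i=|(a^i)^Tw|$, $i=0,\dots,d$, with $x_i>Wx_{i+1}$. The vectors $a^i$ are linearly dependent. By Cramer's rule they satisfy a nontrivial integer relation $\sum_in_ia^i=0$ with $|n_i|\le J^d$. For the first $i$ with $n_i\ne0$ we obtain $x_i\le J^d\sum_{l>i}x_l<x_i$, a contradiction.

The nonzero ratios are therefore covered by $d^2$ intervals of the form $[x,W^2x]$. Each of them meets at most one of the $d^2+1$ intervals $[\theta_\nu/2,2\theta_\nu]$. ∎

From now on we use the constants
$$N=H+1,\qquad\bar q=2^{d^2}(2N)^d,\qquad B=\lceil\log_2(8N\bar q)\rceil,\qquad J=2^{B+2}(2\bar q)^d,\qquad M=d(d^2+1).$$

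**Theorem 9** *In time polynomial in $d$ and $\log H$ one can construct a chain with the following property. For every $w\ne0$ it computes numbers $0\le t_\alpha\le\sigma_\alpha$ and integer vectors $v^\alpha$ at level $\sigma_\alpha$, for $\alpha=1,\dots,M$, such that*
$$w=\sum_\alpha t_\alpha v^\alpha,\qquad v^\alpha\in C(w),\qquad\|v^\alpha\|_\infty\le(2N\bar q)^d.$$

**Proof:** *Step 1: the chain for one shift.* Fix a number $\theta=\theta_\nu$ from Lemma 8 and put $\kappa=2^{B+2}/\theta$. Start with $r^0=w$ and $\sigma_0=\|w\|_\infty$. Stage $j=1,\dots,d$ begins by computing $s_j=\|r^{j-1}\|_\infty$. For each coordinate $i$ it sets
$$y_{i,0}=r^{j-1}_i+(1+2^{-B}\theta)s_j$$
and, for $l=1,\dots,B$,
$$\delta_{i,l}=y_{i,l-1}-2^{2-l}s_j,\qquad\chi_{i,l}=\min\{s_j,\max\{0,\kappa\delta_{i,l}\}\},\qquad y_{i,l}=y_{i,l-1}-2^{2-l}\chi_{i,l}.$$
It also computes
$$\mu_j=\max\{0,\ \min_{i,l}\kappa|\delta_{i,l}|-s_j\},\qquad\sigma_j=\min\{\sigma_{j-1},s_j,\mu_j\}.$$

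Next, the numbers $\chi_{i,l}\in[0,s_j]$ are passed to a Boolean circuit at level $s_j$. On input bits $\beta_{i,l}$, this circuit forms
$$\rho_i=\sum_l2^{2-l}\beta_{i,l}-1$$
and returns the pair $(p^j,q_j)$ given by (F3) with $\varepsilon=1/(2N)$. Using (S3), the stage computes
$$r^j=q_jr^{j-1}-s_jp^j.\tag{9}$$
Finally, it lowers the signals of $(p^1,q_1),\dots,(p^j,q_j)$ to level $\sigma_j$. At that level it computes the vector $v^j$ defined by
$$v^0=0,\qquad v^l=Nq_lv^{l-1}+p^l\quad(l=1,\dots,j).\tag{10}$$

These gates are applied whether or not the numbers $\chi_{i,l}$ are valid signals. If $\sigma_j=0$, then (S1) and (S2) show that all signals of $v^j$ vanish, so that $v^j=0\in C(w)$.

*Step 2: exact stages.* Call stage $j$ *exact* if $s_j>0$ and $\mu_j>0$. In an exact stage $\chi_{i,l}=s_j$ if $\delta_{i,l}>0$, and $\chi_{i,l}=0$ otherwise. Hence all its signals are valid, and (9) holds as written.

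Induction on $l$ gives $0\le y_{i,l}<2^{2-l}s_j$. Since $y_{i,B}=r_i^{j-1}-s_j\rho_i+2^{-B}\theta s_j$, we obtain
$$\|r^{j-1}/s_j-\rho\|_\infty\le2^{2-B}\le\frac1{2N\bar q}.$$
Together with (F3) this gives $\|q_jr^{j-1}/s_j-p^j\|_\infty\le1/N<1$. Consequently,
$$\|r^j\|_\infty\le s_j/N,\qquad\|p^j\|_\infty\le q_j\le\bar q.\tag{11}$$
Moreover, if $r_i^{j-1}\in\{0,s_j,-s_j\}$, then $r^j_i/s_j$ is an integer of absolute value less than one, so $r_i^j=0$. Thus $r^j$ has fewer nonzero coordinates than $r^{j-1}$.

Put $\Pi_l=q_1\cdots q_l$. If stages $1,\dots,j$ are exact, then (9) gives
$$w=\sum_{l\le j}\frac{s_l}{\Pi_l}p^l+\frac{r^j}{\Pi_j}.\tag{12}$$

*Step 3: the vectors lie in $C(w)$.* Suppose that $\sigma_j>0$. Then stages $1,\dots,j$ are exact, and $\sigma_j\le s_l$ for $l\le j$. So $v^j$ is correctly computed by (10). The bound $\|v^j\|_\infty\le(2N\bar q)^j$ follows from (11).

Let $a\in\mathcal A_H$ satisfy $a^Tv^j\ne0$, and let $m\le j$ be the first index with $a^Tp^m\ne0$. Then $a^Tv^m=a^Tp^m$ is a nonzero integer. Since $|a^Tp^l|\le Hq_l<Nq_l$, recursion (10) preserves its sign up to $a^Tv^j$. On the other hand, (12) and (11) give
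$$\Pi_m\,a^Tw=s_m\,a^Tp^m+a^Tr^m,\qquad|a^Tr^m|\le Hs_m/N<s_m.$$
Hence $a^Tw$ has the same sign as $a^Tv^j$. This proves $v^j\in C(w)$.

*Step 4: a good shift gives a decomposition.* Suppose that $\theta$ is good for $w$. We show by induction that, as long as $s_j>0$, we have $\mu_j\ge s_j$, and each coordinate of $r^j$ has the form $a^Tw$ with an integer vector $a$ satisfying $\|a\|_1\le(2\bar q)^j$.

Assume the assertion about coordinates for $r^{j-1}$. It then holds for $s_j$ as well. If $\chi_{i,1},\dots,\chi_{i,l-1}\in\{0,s_j\}$, then
$$2^B\delta_{i,l}=\theta s_j+(2^Br^{j-1}_i+ns_j)$$
for an integer $n$ with $|n|\le3\cdot2^B$. The expression in parentheses equals $a^Tw$ for some $a\in\mathcal A_J$. Since $\theta$ is good, $|2^B\delta_{i,l}|\ge\theta s_j/2$. Thus $\kappa|\delta_{i,l}|\ge2s_j$ and $\chi_{i,l}\in\{0,s_j\}$.

Induction on $l$ now gives $\mu_j\ge s_j$. The stage is therefore exact, and (9) and (11) give the assertion for $r^j$.

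By Step 2 there is a first index $h\le d$ with $r^h=0$. Put $s_{h+1}=0$. The numbers $s_j$ decrease, so $\sigma_j=s_j$ for $j\le h$. Substituting $p^j/\Pi_j=v^j/\Pi_j-Nv^{j-1}/\Pi_{j-1}$ into (12) gives
$$w=\sum_{j\le h}\frac{s_j-Ns_{j+1}}{\Pi_j}\,v^j.$$
By (11), the coefficient of $v^j$ lies in $[0,\sigma_j]$.

*Step 5: selection of the coefficients.* Run Step 1 for all $d^2+1$ shifts, and number the resulting pairs $(\sigma_\alpha,v^\alpha)$ from $1$ to $M$. By Lemma 8 and Step 4, the polytope
$$\mathcal T=\Big\{t:\ 0\le t_\alpha\le\sigma_\alpha,\ \ \sum_\alpha t_\alpha v^\alpha=w\Big\}$$
is nonempty. For each signal $\chi=\beta\sigma_\alpha$ of $v^\alpha$ introduce a variable $\eta$ with
$$0\le\eta\le\chi,\qquad0\le t_\alpha-\eta\le\sigma_\alpha-\chi.$$
These are the inequalities of McCormick (1976), and they force $\eta=\beta t_\alpha$. Each coordinate of $t_\alpha v^\alpha$ is thus a fixed linear combination of these variables. So $\mathcal T$ is the projection of a linear system with a fixed matrix, whose RHS is linear in $w$ and in values already computed.

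Compute the lexicographically smallest point of $\mathcal T$ by minimizing $t_1,t_2,\dots,t_M$ in turn, each time fixing the earlier coordinates. Each of these problems has the form (5), is bounded below by zero, and is feasible for the arguments that occur. Lemma 5 supplies the gates.

The number of gates and the sizes of all constants are polynomial in $d$ and $\log H$. ∎

### 4.3. *The Algorithm*

The construction can now be assembled.

> **Algorithm: A Simultaneously Perturbed Problem with Optimal Value $f$**
>
> **Input:** a description $(U,V)$ of $\Lambda$, the height $H$, and an evaluation circuit for $f$.
>
> 1. Find an integer vector $v^*\in\mathcal K$ with $v_0^*>0$. Use (3) and (4) to build a circuit that returns $F(v,v')$ as a fraction.
> 2. Build the chain of Theorem 9.
> 3. For each pair $(\alpha,\alpha')$, lower $v^\alpha$ and $v^{\alpha'}$ to level $\min\{\sigma_\alpha,\sigma_{\alpha'}\}$ and evaluate $F$ there. Using (S4) and then (S3), append gates for
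> $$m_{\alpha\alpha'}=F(v^\alpha,v^{\alpha'})\min\{t_\alpha,t_{\alpha'}\}.$$
> Append also $n_{\alpha\alpha'}=\max\{t_\alpha,t_{\alpha'}\}$.
> 4. Let $R$ be the symmetric matrix with $z^TRz=\sum m_{\alpha\alpha'}n_{\alpha\alpha'}$.
> 5. Look for $\gamma$ with $\gamma^Tw\ge\|w\|_\infty$ on $\{1\}\times\Lambda$. Form problem (8), in version (i) if $\gamma$ exists and in version (ii) otherwise.
> 6. Add the constraints $Uu\ge Vw$ and substitute $w=(1,\lambda)$.

**Proof of Theorem 3:** A rational point of $\Lambda$, and hence $v^*$, is found by (F1). The circuit for $F$ is needed only for vectors of norm at most $(2N\bar q)^d$. By (3), it calls the evaluation circuit only on vectors whose length is polynomial in $S$. This defines $\ell(S)$.

Let $\lambda\in\Lambda$, and consider line 3 with $\sigma=\min\{\sigma_\alpha,\sigma_{\alpha'}\}$. If $\sigma>0$, the circuit returns the correct value of $F$, because both vectors lie in $C(w)\subseteq\mathcal K$. Operations (S4) and (S3) apply because $0\le\min\{t_\alpha,t_{\alpha'}\}\le\sigma$. This is the reason for attaching $F$ to the smaller coefficient. If $\sigma=0$, then $t_\alpha t_{\alpha'}=0$, and the gates that compute $m_{\alpha\alpha'}$ from the lowered signals receive and return zero. In both cases
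$$m_{\alpha\alpha'}n_{\alpha\alpha'}=t_\alpha t_{\alpha'}F(v^\alpha,v^{\alpha'}).$$
By (2), we have $z(w)^TRz(w)=\hat f(w)=f(\lambda)$.

Line 5 asks that the inequalities $(\gamma\pm e_i)^Tw\ge0$ be valid on $\{1\}\times\Lambda$, where $e_0,\dots,e_k$ are the unit vectors. By the Farkas Lemma, an inequality $h^Tw\ge0$ is valid there exactly when
$$h=\mu e_0-V^Ty,\qquad U^Ty=0,\qquad y\ge0,\quad\mu\ge0$$
has a solution. So line 5 is a linear feasibility problem of polynomial size. If $\Lambda$ contains no line, then $\mathcal K$ is pointed. Some linear form is then positive on $\mathcal K\setminus\{0\}$, and a multiple of it serves as $\gamma$.

By Theorem 7, the final problem attains the optimal value $f(\lambda)$ for $\lambda\in\Lambda$. By line 6 it is infeasible for $\lambda\notin\Lambda$. Its Hessian is zero in version (i), and is positive semidefinite of rank one in version (ii). Every line takes polynomial time. ∎

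## 5. Consequences for Linear Optimization

Theorems 2 and 3 together give the following reduction.

**Corollary 10** *From any problem $(QP_\lambda)$ with rational data and a nonempty domain, one can compute in polynomial time a problem with the same domain, the same optimal value function, and a Hessian of rank at most one. If the domain contains no line, the new problem is an LO problem.*

The condition on the domain cannot be dropped.

**Lemma 11** *If $k=1$ and $(LP_\lambda)$ has the domain $\mathbb R$, then $\phi(\lambda)/\lambda^2$ has the same limit at $+\infty$ and at $-\infty$. In particular, no LO problem has the optimal value $\max\{\lambda,0\}^2$ on all of $\mathbb R$.*

**Proof:** The optimal tuples $(\lambda,x,y,s)$, where $y$ and $s$ are the dual variables and slacks, form finitely many polyhedra, one for each complementarity pattern. Hence there are half-lines of optimal tuples with directions $(\pm1,x^\pm,y^\pm,s^\pm)$. They satisfy
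$$Ax^\pm=\pm\triangle b,\qquad A^Ty^\pm+s^\pm=\pm\triangle c,\qquad x^\pm,s^\pm\ge0.$$
The two limits are $\kappa_\pm=\pm\triangle c^Tx^\pm=\pm\triangle b^Ty^\pm$. Therefore $0\le(x^+)^Ts^-=\kappa_--\kappa_+$ and $0\le(x^-)^Ts^+=\kappa_+-\kappa_-$. ∎

When $k=1$ and only one vector of an LO problem is perturbed, the pieces of $\phi$ can be listed in polynomial time per piece (Roos, Terlaky and Vial 2006). Theorem 3 shows that simultaneous perturbation is different.

**Corollary 12** *Consider problems $(LP_\lambda)$ with one parameter and a bounded domain. It is coNP-hard to decide whether $\phi$ is identically zero, and also whether $\phi$ is convex. Unless P = NP, the maximal quadratic pieces of $\phi$ and their formulas cannot be listed in time polynomial in the input size and the number of pieces.*

**Proof:** Take a Boolean formula in $n$ variables. For $j=0,\dots,2^n-1$, define $f$ on $[j,j+1]$ as $(\lambda-j)(j+1-\lambda)$ if the binary digits of $j$ satisfy the formula, and as zero otherwise. This function has height $2^n+1$ and can be evaluated in polynomial time. Theorem 3 gives an LO problem with $\phi=f$.

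The function $f$ is zero, and likewise convex, exactly when the formula is unsatisfiable. A listing algorithm would decide this if it were stopped after the time allowed for a single piece. ∎

**Remark 13** The algorithm of Ghaffari Hadigheh, Romanko and Terlaky (2007) lists invariancy intervals, and several of these may belong to one quadratic piece. Consider
$$\min\{x_1+x_2+\lambda x_3-\lambda x_4:\ x_1-x_2=\lambda,\ x_3+x_4=1,\ x\ge0\}.$$
The support of the optimal solution changes from $\{2,3\}$ to $\{1,4\}$ at $\lambda=0$, while $\phi(\lambda)=|\lambda|-|\lambda|=0$. Thus a transition point need not be a discontinuity of $\phi'$ or $\phi''$, and the implication from (iii) to (iv) in their Theorem 14 does not hold in general.

## 6. Illustrative Examples

*Portfolio selection and power allocation.* The variance frontier
$$\phi(\lambda)=\min\{x^TQx:\ \mu^Tx=\lambda,\ e^Tx=1,\ x\ge0\}$$
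has a bounded domain. For rational $\mu$ and rational positive semidefinite $Q$, Corollary 10 turns it into the optimal value function of one LO problem. This takes polynomial time, however many corner portfolios there are.

The same holds for the Digital Subscriber Line model (33) of Ghaffari Hadigheh, Romanko and Terlaky (2007), provided that the data are rational, the cross-talk matrices are symmetric positive semidefinite, and some power budget varies. Nonnegativity of that budget bounds $\lambda$ on one side.

*Distance to the matching polytope.* Let $P\subseteq[0,1]^k$ be the matching polytope of the complete graph on $n\ge3$ nodes, where $k=\binom n2$. On $\Lambda=[0,1]^k$ let
$$f(\lambda)=\min_{x\in P}\|x-\lambda\|_2^2.$$
On the sum of a face of $P$ and its normal cone, $f$ is the squared distance to the affine hull of that face. These sums cover $\mathbb R^k$. By Edmonds' description of $P$, they are generated by vectors with entries in $\{0,\pm1\}$. So (F2) gives a height of polynomial length.

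The values of $f$ at rational points have denominators of polynomial length. They can therefore be found exactly by the ellipsoid method, with polynomial-time separation over $P$, followed by continued fraction rounding (Grötschel, Lovász and Schrijver 1988). By Theorem 3, $f$ is the optimal value function of an LO problem of size polynomial in $n$.

A small problem for $f$ must perturb both vectors, even if an arbitrary positive semidefinite $Q$ is allowed. If $\triangle b=0$, then $\phi$ is concave, which $f$ is not. If $\triangle c=0$, minimize the objective jointly over $x$ and $\lambda\in[0,1]^k$. The optimal set is obtained from the feasible set by adding the equations $Qx=Qx^*$ and $c^Tx=c^Tx^*$, where $x^*$ belongs to any optimal pair. This polyhedron projects onto $P$. By Rothvoss (2017), the problem has $2^{\Omega(n)}$ variables.

## 7. Simultaneous Perturbation in Second-Order Cone Optimization

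Theorem 9 does not depend on the degree of the pieces. Higher degrees can be reached when the nonnegative orthant in $(LP_\lambda)$ is replaced by a product of second-order cones.

**Theorem 14** *Fix an integer $D\ge2$. Let the input be as in Theorem 3, except that $\Lambda$ is bounded, the pieces of $f$ have degree at most $D$, and the polynomial $\ell$ depends on $D$. In polynomial time one can construct a SOCO problem whose objective and RHS vectors are affine in $\lambda$, whose domain is $\Lambda$, and whose optimal value function is $f$.*

**Proof:** As $\Lambda$ is bounded, every nonzero $v\in\mathcal K$ has $v_0>0$. Define $\hat f$ by (4) with the exponent $D$, and put $\hat f(0)=0$. For $w\in\mathcal K$, the function $\hat f$ agrees on $C(w)$ with a form of degree $D$. The associated symmetric multilinear form is given there by
$$F(v^1,\dots,v^D)=\frac1{D!}\sum_{I\subseteq\{1,\dots,D\}}(-1)^{D-|I|}\hat f\Big(\sum_{i\in I}v^i\Big).\tag{13}$$
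By Theorem 9, $f(\lambda)$ is the sum of the $M^D$ terms $t_{\alpha_1}\cdots t_{\alpha_D}F(v^{\alpha_1},\dots,v^{\alpha_D})$.

In each term, sort the coefficients by minimum and maximum gates. Evaluate $F$ at level $\min_i\sigma_{\alpha_i}$ and attach it to the smallest coefficient, as in Section 4.3. The term becomes a product of $D$ chain values.

Identity (13) for the form $u\mapsto u^D$ writes $D!$ times such a product as a signed sum of $D$-th powers. Also, $u^D=\max\{u,0\}^D+(-1)^D\max\{-u,0\}^D$. After appending gates we therefore have
$$(D-1)!\,f(\lambda)=h_+(z)-h_-(z),\qquad h_\pm(\zeta)=\frac1D\sum_{i\in I_\pm}|\zeta_i|^D,$$
for suitable index sets $I_\pm$, where $z=z(w)$.

By (7) and the boundedness of $\Lambda$, we can compute a constant $\tau$ with $\tau\ge\|\nabla h_\pm(z)\|_\infty$ for all $\lambda\in\Lambda$. Convexity and (6) give
$$\min\{\tau\omega^T\xi+h_+(\zeta):\ G\xi\ge Ew\}=\tau\omega^T\xi^*+h_+(z).\tag{14}$$
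Put $D'=D/(D-1)$, and let $\pi$ range over the vectors supported on $I_-$. We claim that
$$\min\Big\{\frac1{D'}\sum_{i\in I_-}|\pi_i|^{D'}-(Ew)^Ty:\ G^Ty=\tau\omega+\pi,\ y\ge0\Big\}=-\tau\omega^T\xi^*-h_-(z).\tag{15}$$
Every feasible point satisfies $(Ew)^Ty\le(\tau\omega+\pi)^T\xi^*$, so Young's inequality gives the lower bound. For $\pi=\nabla h_-(z)$, Young's inequality is tight, and by (6) the point $\xi^*$ minimizes $(\tau\omega+\pi)^T\xi$ over $\mathcal P(w)$. A dual optimal $y$ then attains the bound.

Add problems (14) and (15), divide the objective by $(D-1)!$, and append the constraints in (1). The epigraph of $|u|^p$ has a rational second-order cone representation for each fixed rational $p\ge1$ (Ben-Tal and Nemirovski 2001, Lecture 3). This gives the required problem. ∎

## 8. Conclusions

Up to polynomial changes in size, the optimal value functions of simultaneously perturbed CQO problems with rational data are characterized by three properties: a short description of the domain, quadratic pieces on polyhedra defined by short inequalities, and a small evaluation circuit. One squared linear form suffices to produce all of them. On domains without lines, LO problems suffice. For functions with the first two properties, a superpolynomial lower bound on the size of such formulations is therefore equivalent to a superpolynomial lower bound on evaluation circuits.

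The construction preserves optimal values, but not optimal partitions. Its coefficients have polynomial length but very different magnitudes, so it is not proposed as a numerical method. For SOCO we proved only a sufficient condition. Optimal value functions of conic problems can have curved regions and nonpolynomial pieces, and we leave their characterization open.

## Appendix

**Proof of Theorem 2:** By CQO duality (Dorn 1960), $\lambda\in\Lambda$ if and only if both $(QP_\lambda)$ and its dual are feasible. The two feasibility systems together form a description (1).

For an index set $\mathcal B$, let $Z_{\mathcal B}$ be the polyhedron of all $(\lambda,x,y,s)$ with
$$Ax=b+\triangle b\,\lambda,\qquad A^Ty+s-Qx=c+\triangle c\,\lambda,\qquad x,s\ge0,$$
$$s_i=0\ \ (i\in\mathcal B),\qquad x_i=0\ \ (i\notin\mathcal B).$$
Let $\Lambda_{\mathcal B}$ be its projection onto the $\lambda$-space. By the optimality conditions, $\Lambda$ is the union of the nonempty sets $\Lambda_{\mathcal B}$.

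By (F2), $Z_{\mathcal B}$ has generators of size polynomial in $S$. Their projections generate $\Lambda_{\mathcal B}$, so $\Lambda_{\mathcal B}$ is defined by inequalities of size polynomial in $S$. Clearing denominators gives a height $H=2^{p(S)}$ for a fixed polynomial $p$.

On $Z_{\mathcal B}$, the value $\phi(\lambda)$ equals the objective function $\psi$, a rational quadratic polynomial in $(\lambda,x)$. Take a direction parallel to the affine hull of $Z_{\mathcal B}$ whose $\lambda$-component is zero. The derivative of $\psi$ in this direction vanishes on the relative interior of $Z_{\mathcal B}$. Being affine, it vanishes on the whole affine hull.

Thus $\psi$ is constant on the fibres of the projection from $\operatorname{aff}Z_{\mathcal B}$ onto $\operatorname{aff}\Lambda_{\mathcal B}$. Composing $\psi$ with a rational affine right inverse of this projection gives a rational polynomial of degree at most two that equals $\phi$ on $\Lambda_{\mathcal B}$.

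Finally, (F1) evaluates $\phi$ at rational points in polynomial time, and this algorithm yields the evaluation circuit. ∎
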